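# Counting Forgetting Events in Associative Memories

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper counts how many times an associative memory loses an association on the way to storing all of them. We consider random embeddings, Zipf token frequencies, and full-batch training on the cross-entropy loss in the overparameterized regime. We show that the interference received by a token is asymptotically a stationary Gaussian process in logarithmic time. As a result, even gradient flow forgets a rare token an unbounded number of times. The count is logarithmic in the rarity of the token, with an explicit constant, and its fluctuations are Gaussian in the binary case. Raising the learning rate lowers this count, down to zero. Raising it without limit has the opposite effect: the count can become polynomial in the number of tokens, and we identify its limit law.

## 1 Introduction

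Training curves are averages. Beneath a steadily decreasing loss, a single example may be learned, lost and learned again. Toneva et al. (2019) call each such loss a *forgetting event*, and use the number of these events to rank examples by difficulty. In language models, Chang et al. (2024) observe that less predictable tokens are more prone to forgetting. This paper computes the number of forgetting events in a model where it can be traced back to token frequencies, embedding dimension and learning rate.

We use the model of Cabannes, Şimşek and Bietti (2024). Tokens $x\in[N]$ have frequencies $p(x)$ and classes $y_x\in[M]$. Given fixed embeddings $e_x,u_y\in\mathbb R^d$, a matrix $W$ predicts
$$f_W(x)=\arg\max_{y\in[M]}\langle u_y,We_x\rangle ,$$
and is trained on the average under $p$ of the cross-entropy
$$\ell(W;x)=\log\sum_{z\in[M]}e^{\langle u_z,We_x\rangle}-\langle u_{y_x},We_x\rangle .$$
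These authors solve the dynamics for orthogonal embeddings, where nothing is ever forgotten. They also analyze two correlated tokens, where the frequent one can temporarily erase the rare one. For more tokens, their simulations show margins that oscillate, especially at large learning rates. This suggests the following question.

**Problem 1.** *How many times is an association forgotten before it is stored for good?*

We know of no earlier asymptotic formula for this count. Analyses of associative memories with random embeddings determine which associations are stored at a given stage (Cabannes et al., 2023; Vural et al., 2026; Kim et al., 2026). Maini et al. (2022) study when an example is lost after its removal from the training set. The theory of logistic regression with large steps controls the loss and the end of its oscillations (Wu et al., 2024; Wen et al., 2026), and Tyurin (2024) shows that infinite steps yield the batch perceptron. Our proofs borrow two ideas. Leave-one-out analysis along a trajectory comes from Ma et al. (2020). Passing to logarithmic time to count zeros comes from work on persistence and random polynomials (Majumdar et al., 1996; Dembo et al., 2002).

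**Contributions.** We answer Problem 1 for Zipf frequencies and random embeddings.

- We reduce the margins of a token to an explicit Gaussian process, with enough precision to count their sign changes (Theorem 1).
- For gradient flow, and for learning rates up to nearly $\sqrt d$, we identify the count up to a bounded error. It is logarithmic in the rarity of the token, and its leading term *decreases* with the learning rate (Theorem 2).
- For two classes and infinite learning rate, we find a polynomial count and its limit law (Theorem 3). Forgetting is therefore not monotone in the learning rate.

## 2 The Terms of Problem 1

This section fixes the setting.

**Which data.** The number of classes $M\ge2$ and the exponent $\zeta>1/2$ are fixed, and $\beta=1/\zeta\in(0,2)$. Token $x$ has frequency $p(x)\propto x^{-\zeta}$ and class $y_x\equiv x \pmod M$. The $u_y$ are orthonormal. The $e_x$ are independent and uniform on the unit sphere, with $N\le d$.

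**Which dynamics.** Training starts from $W_0=0$. We drop the normalization of the frequencies by setting
$$p_x=x^{-\zeta},\qquad \mathcal L(W)=\sum_{x\le N}p_x\,\ell(W;x).$$
A learning rate $\eta$ then becomes a step $h=\eta\,p(1)$. Time runs over $\mathbb T=\{0,h,2h,\dots\}$, and $Df(t)=(f(t+h)-f(t))/h$. Gradient flow is the case $h=0$, with $\mathbb T=[0,\infty)$ and $D=\mathrm d/\mathrm dt$. Both dynamics read $DW=-\nabla\mathcal L(W)$.

**Which count.** Token $x$ is *recalled* at time $t$ if all its margins
$$m_z(t)=\langle u_{y_x}-u_z,W_te_x\rangle,\qquad z\ne y_x,$$
are positive. The number of forgetting events $F(x)$ is the largest $k$ for which there are times $s_1<s_1'<\dots<s_k<s_k'$ with $x$ recalled at each $s_i$ and at no $s_i'$.

**Which limit.** We let $d\to\infty$, and allow $N$, $h$ and $x$ to depend on $d$. We write $L=\log d$. "With high probability" (w.h.p.) means with probability tending to one. Unless stated otherwise, constants $c,C>0$ depend only on $M$ and $\zeta$.

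## 3 Interference as a Gaussian Process

This section describes the margins of one token in the presence of all the others.

If the input embeddings were orthonormal, all margins of token $j$ would equal the solution $a_j$ of
$$Da_j=p_j\,\psi(a_j),\qquad a_j(0)=0,\qquad \psi(a)=\frac{M}{M-1+e^a}.$$
We define $a_j$ in this way for every $j\ge1$. For the flow, $a_j(t)=\phi(p_jt)$, where
$$(M-1)\phi(u)+e^{\phi(u)}=1+Mu .$$
For $M=2$, this is the product-logarithm profile of Cabannes et al. (2024).

With random embeddings, token $j$ adds roughly $\langle e_x,e_j\rangle a_j(t)$ to the score of class $y_j$ for token $x$. Counting sign changes requires this approximation to hold for the derivatives of the margins. Set
$$\mu=p_x\sqrt d,\qquad \nu(t)=\min(1,t^{\beta/2-1}).$$
After multiplication by $\sqrt d$, these are the speeds of the signal and of the interference.

**Theorem 1 (Gaussian interference).** *Assume that*
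$$d\ge (N+h^2)\log^{20}d, \tag{1}$$
*and let $x\le N$. One can construct independent standard Gaussians $(g_j)_{j\ge1}$ such that, with*
$$\xi_y(t)=\sum_{j\ge1:\;y_j=y}g_j\,a_j(t),$$
*the following holds w.h.p. Token $x$ is recalled at all times $t\ge1/p_x$, and for all $t\le1/p_x$ and $z\ne y_x$,*
$$\Big|D\big(\sqrt d\,m_z-\sqrt d\,a_x-\xi_{y_x}+\xi_z\big)(t)\Big|\le CL^{-6}\,(\mu+\nu(t)). \tag{2}$$

The proof is in Appendix A.

At time $t$, the sum $\xi_y(t)$ is dominated by tokens of rank about $t^\beta$, which are the ones being learned. Replacing the sum by an integral against a Brownian motion $B_y$ gives a multiple of $t^{\beta/2}X_y(\log t)$, where
$$X_y(s)=e^{-\beta s/2}\int_0^\infty\phi(e^sr^{-\zeta})\,\mathrm dB_y(r). \tag{3}$$
The substitution $r=e^{-\beta v}$ shows that $X_y$ is stationary:
$$\mathbb E[X_y(s)X_y(s')]=\beta\int_{\mathbb R}\Psi(v+s)\Psi(v+s')\,\mathrm dv,\qquad \Psi(v)=e^{-\beta v/2}\phi(e^v).$$
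The classes thus compete through $M$ independent stationary processes, whose typical frequency is $\omega=\|\Psi'\|_{L^2}/\|\Psi\|_{L^2}$.

## 4 Counting Forgetting Events

### 4.1 Small and Moderate Learning Rates

Two times delimit the competition. The first gradient step writes an interference of size $h$, which hides the stationary process until
$$t_0=\max(1,h)^{2\zeta}.$$
The signal $\mu t$ overtakes the interference at the time $t_1$ defined by $\mu t_1=t_1^{\beta/2}$. In between, token $x$ is recalled when $X_{y_x}$ leads the other processes. The logarithmic length of this window is $\log(t_1/t_0)=\zeta\log R$, where
$$R=\frac{(x^{2\zeta}/d)^{1/(2\zeta-1)}}{\max(1,h)^2}. \tag{4}$$

Let $\mathcal N(s)$ be the number of times that one given process among $X_1,\dots,X_M$ loses the lead during an interval of length $s$. Let $\bar g_M$ be the expected maximum of $M$ independent standard Gaussians. Appendix B proves the following.

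**Theorem 2 (Logarithmic forgetting).** *Assume (1).*

1. *If $R\to0$, then $F(x)=0$ w.h.p.*
2. *If $R\to\infty$, there is a coupling under which $F(x)=\mathcal N(\zeta\log R)+O_P(1)$. In particular, in probability,*
$$\frac{F(x)}{\log R}\longrightarrow\kappa=\frac{\zeta\,\omega\,\bar g_M}{M\sqrt\pi}.$$
3. *If $R\to\infty$ and $M=2$, then $(F(x)-\kappa\log R)/\sqrt{\log R}$ converges in law to a centered Gaussian with positive variance.*

For gradient flow, forgetting starts at rank $d^{1/(2\zeta)}$. This is also the number of associations stored by one gradient step (Cabannes et al., 2023; Kim et al., 2026). Beyond that rank, the count is asymptotically affine in the surprisal $\log(1/p(x))$. Near-orthogonality is thus not enough to prevent forgetting: under Zipf's law ($\zeta=1$), rare tokens keep being forgotten until $d$ reaches $N^2$.

Larger steps shorten the window, because they freeze the early interference. The numerator of (4) is at most $N$, so any step with $h^2/N\to\infty$ that satisfies (1) protects any given token.

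### 4.2 Very Large Learning Rates

When $\eta\to\infty$, the loss acts as a hard wall. A token with a negative margin pushes $W$ by an amount proportional to $p_x$, and a token with a positive margin does nothing. A rare token that was wrong after the first step therefore stops just above zero. The learning of other tokens then moves it below zero, it pushes back, and the cycle repeats.

In units of the step, the total interference is of order $\sqrt N/d$, and each push restores $p_x\approx N^{-\zeta}$. We should expect about $N^{\zeta+1/2}/d$ cycles.

To state the limit, let $\Gamma$ be a standard Gaussian and $\Upsilon$ an independent uniform variable on $(0,1)$. Let $Z$ be a centered Gaussian process on $[0,\infty]$, independent of both, with covariance
$$\mathbb E[Z(t)Z(t')]=\mathbb E\big[\min(t\Upsilon^{-\zeta},\Gamma_+)\,\min(t'\Upsilon^{-\zeta},\Gamma_+)\big].$$
Set $\varsigma=\frac12\big(\sum_{j\ge1}j^{-2\zeta}\big)^{1/2}$.

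**Theorem 3 (Polynomial forgetting).** *Let $M=2$. For almost all embeddings, $F(x)$ takes a constant value $F_\infty(x)$ once $\eta$ is large enough. Assume that, for some fixed $\varepsilon>0$,*
$$N^{\max(1,\zeta)+\varepsilon}\le d\le N^{\zeta+1/2-\varepsilon}.$$
*If $x$ is uniform on $[N]$ and independent of the embeddings, then, in law,*
$$\frac{d\,F_\infty(x)}{\varsigma\,N^{\zeta+1/2}}\longrightarrow \mathbf 1_{\Gamma>0}\;\Upsilon^{\zeta}\sup_{t\ge\Gamma\Upsilon^\zeta}\big(Z(\Gamma\Upsilon^\zeta)-Z(t)\big).$$
*The limit is positive with probability between $1/4$ and $1/2$.*

The proof is in Appendix C. The two theorems describe different mechanisms. In Theorem 2, a token is forgotten before its own gradient matters. In Theorem 3, it is forgotten after its own gradient has corrected it.

### 4.3 An Example

Take two classes, $p(x)\propto1/x$, and $d=N^\alpha$ with $1<\alpha<3/2$. For a uniformly chosen token, the results combine as follows.

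| Step | Number of forgetting events |
|---|---|
| $h\le1$, including the flow | $\sim\kappa\,(2-\alpha)\log N$ |
| $h=N^\theta$, $\;0<\theta<1-\alpha/2$ | $\sim\kappa\,(2-\alpha-2\theta)\log N$ |
| $h=N^\theta$, $\;1-\alpha/2<\theta<\alpha/2$ | $0$ w.h.p. |
| $h\to\infty$ | order $N^{3/2-\alpha}$, with limiting probability at least $1/4$ |

Here $\kappa=\omega/2\pi$, and integration by parts gives
$$\omega^2=\frac{\log2}{2J}-\frac14,\qquad J=\int_0^\infty\frac{a\,\mathrm da}{e^a-1+a}\approx1.11 .$$
Hence $\kappa\approx0.04$. The logarithmic count is unbounded, but it grows slowly.

## 5 Discussion

We have determined the number of forgetting events in two regimes of learning rates. It can diverge without label noise, mini-batch noise or discretization, and it is smallest at intermediate learning rates.

Several cases remain open. Steps larger than allowed by (1) are only treated in the limit $\eta\to\infty$, so we do not locate the onset of polynomial forgetting. Our proofs need a dimension larger than the number of tokens and a fixed number of classes. Stochastic gradients may add forgetting events of another kind.

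## A Decoupling the Tokens – Proof of Theorem 1

When $h>0$, a time integral $\int_0^t$ stands for $h\sum_{s\in\mathbb T,\,s<t}$. Gram matrices and Hessians carry the operator norm, and all other arrays carry the Euclidean norm. Set
$$\delta=L^{-10},\qquad T=d^{\zeta+2},\qquad b_j(t)=\min(p_j,1/t).$$
Summing the power law gives $\sum_{j\ge1}b_j(t)^2\le C\nu(t)^2$.

### A.1 Preliminaries

**The orthogonal profile.** The function $\psi$ is decreasing, with $\psi(0)=1$ and $\psi'=-\psi(1-\frac{M-1}M\psi)$. Moreover $\phi'=\psi(\phi)$ and $e^{\phi(u)}\ge\max(1,u)$. By induction on $k\ge1$,
$$c\min(1,u)\le\phi(u)\le\min(u,\log(1+Mu)),\qquad|\phi^{(k)}(u)|\le C_k\min(1,1/u)^k.$$
In particular, $\Psi$ and all its derivatives decay exponentially.

For descent, each step increases $\int_0^{a_j}\mathrm da/\psi(a)$ by at least $hp_j$, so $a_j(t)\ge\phi(p_jt)$. Hence $Da_j(t)\le p_j\phi'(p_jt)$, and we can sum this decreasing bound. Using also $|\psi'|\le\psi$, we obtain, for all $h\ge0$,
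$$0\le a_j-\phi(p_jt)\le hp_j,\qquad |Da_j-p_j\phi'(p_jt)|\le Chp_j/t, \tag{5}$$
$$0\le Da_j\le Cb_j,\qquad|D^2a_j|\le(Da_j)^2. \tag{6}$$

**Concentration.** Let $G=(\langle e_i,e_j\rangle)_{ij}$ and $E=G-\mathrm{Id}$. For $N\le n\le d$, we have $\|E\|\le C\sqrt{n/d}$ with probability at least $1-2e^{-cn}$ (Vershynin, 2012, Theorem 5.58). Under (1), it follows that $\|E\|\le C\delta$ w.h.p.

Let $A(t)$ be a path of $M\times d$ matrices that is independent of $e_j$ and $d^C$-Lipschitz. The sub-Gaussian tail on the sphere and a union bound over a net of polynomial size give
$$\|A(t)e_j\|\le L\|A(t)\|/\sqrt d+T^{-2}\quad\text{for all }t\le T, \tag{7}$$
except with probability $e^{-cL^2}$. The paths to which we apply (7) are Lipschitz because $\ell$ has bounded first and second derivatives.

**Small losses.** View the loss of token $j$ as a function $\ell_j$ of its score vector in $\mathbb R^M$. Let $\pi_j\le\ell_j$ be the softmax mass of the wrong classes. Then $\|\nabla\ell_j\|$ and $\|\nabla^2\ell_j\|$ are at most $2\pi_j$, so $\|\nabla\mathcal L\|$ and $\|\nabla^2\mathcal L\|$ are at most $2\mathcal L$.

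If $h\mathcal L\le1/8$, the loss changes by a factor at most $e^{1/2}$ along the next step. The Hessian then stays below $1/h$, and the loss does not increase. A token that is not recalled has loss at least $\log2$. Therefore:
$$\text{once }h\mathcal L\le1/8\text{ and }\mathcal L<p_N\log2,\text{ all tokens are recalled forever.} \tag{8}$$

### A.2 One token under bounded interference

Write $(u_y^\top W_t)_{y\in[M]}=\sum_j\Lambda_j(t)e_j^\top$, with $\Lambda_j\in\mathbb R^M$. The score vector of token $j$ is $\Lambda_j+I_j$, and
$$D\Lambda_j=-p_j\nabla\ell_j(\Lambda_j+I_j),\qquad I_j=\sum_{i\ne j}G_{ji}\Lambda_i. \tag{9}$$
If $I_j$ is replaced by zero, the solution is $a_jv_j$, where $v_j=(\mathbf 1_{y=y_j}-1/M)_{y}$. Set $r_j=1+hp_j/L^2$.

**Lemma 4.** *Let $J,\tilde J$ be paths that start at zero and stay in the ball of radius $r_j$. Let $\Lambda$ solve $D\Lambda=-p_j\nabla\ell_j(\Lambda+J)$ from zero, and define $\tilde\Lambda$ likewise. For $0<t\le T$:*

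*(a) The margins of $\Lambda(t)$ are at least $\log(1+cp_jt)$ if $hp_j\le L^2$, and at least $hp_j$ otherwise.*

*(b) $p_j\pi_j(\Lambda+J)\le Cb_j$, and $\|\Lambda\|\le C\min(p_jt,\,hp_j+L)$.*

*(c) The difference $\Delta=\Lambda-\tilde\Lambda$ satisfies*
$$\|\Delta(t)\|\le C\int_0^tb_1\|J-\tilde J\|,\qquad\|D\Delta\|\le\frac{Cb_j}{r_j}\big(\|\Delta\|+\|J-\tilde J\|\big).$$

*Proof.* Each margin $n=\Lambda_{y_j}-\Lambda_z$ satisfies $Dn\ge p_j\pi_j(\Lambda+J)\ge p_j/(1+e^{n+2r_j})$. If $hp_j\le L^2$, then $r_j\le2$, so $De^n\ge cp_j$. Otherwise, the first step gives $n=hp_j$, and $n$ keeps increasing. This proves (a).

Let $w$ lie on the segment from $\Lambda+J$ to $\tilde\Lambda+\tilde J$. Its margins obey (a) up to an error $2r_j$. This gives $\pi_j(w)\le C/(1+p_jt)$ in the first case, and $\pi_j(w)\le Me^{-L^2/2}$ in the second. In both cases, $p_jr_j\pi_j(w)\le Cb_j(t)$. Since $\|D\Lambda\|\le2p_j\pi_j$, we obtain (b).

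It also follows that $D\Delta=-H(\Delta+J-\tilde J)$, with $H\succeq0$ and $\|H\|\le Cb_j/r_j$ for $t>0$, while $D\Delta(0)=0$. For the flow, the propagators of this linear equation are contractions. For descent, $h\|H\|\le C/k$ at step $k\ge1$. All factors $\mathrm{Id}-hH$ are then contractions, except for a bounded number of bounded ones. Duhamel's formula gives (c). ∎

### A.3 Leaving one token out

Define the *clipped system* by replacing $I_j$, inside $\nabla\ell_j$ in (9), with its projection on the ball of radius $r_j$. Lemma 4 applies to each of its coordinates. Let $\Lambda^{(j)}$ be the clipped system with token $j$ deleted, which is independent of $e_j$. Set $\Delta^{(j)}=(\Lambda_i-\Lambda_i^{(j)})_{i\ne j}$, where $\Lambda$ now denotes the clipped system.

The interferences in the two systems differ by at most $\|E\|(\|\Delta^{(j)}\|+\|\Lambda_j\|)$ in Euclidean norm, and projections are 1-Lipschitz. We sum Lemma 4(c) over tokens with Minkowski's inequality. Since $L\|E\|\to0$, the term in $\Delta^{(j)}$ can be absorbed, which gives
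$$\|\Delta^{(j)}(t)\|\le CL\delta\sup_{s\le t}\|\Lambda_j(s)\|,\qquad\|D\Delta^{(j)}(t)\|\le CL\delta\,p_j. \tag{10}$$
The second bound uses $b_i\le1/t$ and $\|\Lambda_j\|\le Cp_jt$.

Now decompose
$$I_j=\Big(\sum_{i\ne j}\Lambda_i^{(j)}e_i^\top\Big)e_j+\sum_{i\ne j}G_{ji}\Delta_i^{(j)}.$$
By Lemma 4(b), the matrix in parentheses has norm at most $C(h+L\sqrt N)\le CL\delta\sqrt d$. By (7) and (10), w.h.p., for all $j\le N$ and $t\le T$,
$$\|I_j\|\le CL^2\delta+CL\delta^2(hp_j+L)\le CL^2\delta\,r_j. \tag{11}$$
The clipping is therefore never active, and the clipped system is the true one up to time $T$. Lemma 4(c) with $\tilde J=0$ then gives
$$\|D(\Lambda_j-a_jv_j)\|\le CL^3\delta\,b_j. \tag{12}$$
The same argument proves (12) for the system with token $x$ deleted.

### A.4 Conclusion

**Recall at late times.** By Lemma 4(a) and (11), token $x$ is recalled for $1/p_x\le t\le T$. At the last time before $T$, all the $\pi_j$ are small, so $\ell_j\le2\pi_j$. Lemma 4(b) gives $\mathcal L\le CN/T$, and (8) covers all later times.

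**Linearization.** The score vector of $x$ differs from $\sum_{j\le N}G_{xj}a_jv_j$ by
$$(\Lambda_x-a_xv_x)+\sum_{i\ne x}G_{xi}\Delta_i^{(x)}+A(t)e_x,\qquad A=\sum_{i\ne x}(\Lambda_i^{(x)}-a_iv_i)e_i^\top.$$
By (12) and (10), the first two terms have derivative at most $CL^3\delta p_x$. By (12), $\|DA\|\le CL^3\delta\nu$. Applying (7) to $DA$ bounds the derivative of the third term by $CL^4\delta\nu/\sqrt d$.

**Gaussian coefficients.** For $j\ne x$, write $e_j=\gamma_j/\|\gamma_j\|$ with $\gamma_j$ a standard Gaussian vector, and set $g_j=\langle\gamma_j,e_x\rangle$. Draw $g_x$ and $(g_j)_{j>N}$ independently of everything else.

Given $e_x$, the differences $\sqrt d\,G_{xj}-g_j$ are independent and symmetric, and w.h.p. they are all at most $L^2/\sqrt d$ in absolute value. Condition on their absolute values. By (6), Hoeffding's inequality and a net, their contribution to (2) is at most $CL^3\nu/\sqrt d$.

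Finally, the terms $j=x$ and $j>N$ of $D\xi_y$ form a Gaussian process with standard deviation at most $Cp_x\sqrt N\le C\delta\mu$. Its Lipschitz constant is at most $\sum_j|g_j|p_j^2=O_P(1)$. A net bounds it by $CL\delta\mu$ on $[0,T]$. Since $L^4\delta=L^{-6}$, this proves (2). ∎

## B Counting Sign Changes – Proof of Theorem 2

### B.1 Moment bounds

Write $\hat m_z=\sqrt d\,m_z$, $Y_z=\xi_{y_x}-\xi_z$ and $S_z=\sqrt d\,a_x+Y_z$. Set $\sigma(t)=t\nu(t)$ and $\epsilon=CL^{-6}$. On the event of Theorem 1, for $t\le1/p_x$,
$$|D(\hat m_z-S_z)|\le\epsilon(\mu+\nu),\qquad|\hat m_z-S_z|\le C\epsilon(\mu t+\sigma+h),\qquad c\mu\le\sqrt d\,Da_x\le\mu. \tag{13}$$
Since $t_1^\beta\le N$, we have $p_xt_1=t_1^{\beta/2}/\sqrt d\le\delta$. So (13) applies up to any fixed multiple of $t_1$.

Let $\|\cdot\|_2$ be the $L^2$ norm with respect to the $g_j$. From (5) and (6),
$$\operatorname{Var}Y_z(t)\ge c\,\sigma(t)^2,\qquad\|DY_z\|_2\le C\nu,\qquad\|D^2Y_z\|_2\le C\nu b_1. \tag{14}$$
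The oscillation of a path on an interval is at most the integral of its absolute derivative. Minkowski's inequality therefore turns (14) into bounds on suprema. In particular,
$$\Big\|\sup_{t'\ge t}|DY_z(t')|\Big\|_2\le C\nu(t). \tag{15}$$
Below, $K$ is a large constant. We write $o_K(1)$ for a quantity whose limit superior in $d$ tends to zero as $K\to\infty$.

### B.2 Late and early times

**Late times.** We have $\nu(Kt_1)\le K^{\beta/2-1}\mu$. By (13) and (15), with probability $1-o_K(1)$, all margins increase from $Kt_1$ to $1/p_x$. After $1/p_x$, the token is recalled. No forgetting event starts after $Kt_1$.

**Early times, $h\le1$.** If $R\to0$, then $\mu\to\infty$. Since $\nu\le1$, the previous argument applies from time zero, and $F(x)=0$ w.h.p.

If $R\ge1$, then $\mu\le1$, and (13) and (14) give
$$\sup_{t\le1/K}|D\hat m_z(t)-DS_z(0)|=O_P(1/K)+o(1).$$
The Gaussian variable $DS_z(0)$ has variance at least $c$. With probability $1-o_K(1)$, no margin changes sign on $(0,t_0/K]$.

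**Early times, $h>1$.** The Gaussian variable $S_z(h)$ has standard deviation at least $ch$. For $h\le t'\le1/p_x$,
$$\sup_{h\le t\le t'}|\hat m_z(t)-S_z(h)|\le C\epsilon h+O_P(\mu t'+t'^{\beta/2}).$$
If $R\ge1$, take $t'=t_0/K$. The last term is $O_P(hK^{-\beta/2})$, so with probability $1-o_K(1)$ no margin changes sign on $(0,t_0/K]$.

If $R\to0$, take $t'=2Kt_1$. The last term is $O_P(Kh\sqrt R)=o_P(h)$, so w.h.p. no margin changes sign on $(0,2Kt_1]$. A forgetting event that starts before $Kt_1$ would end before $2Kt_1$. This completes the proof of part 1.

From now on, $R\to\infty$.

### B.3 The two transition windows

We show that $[t_0/K,Kt_0]$ and $[t_1/K,Kt_1]$ contain $O_P(1)$ forgetting events. In this subsection, constants may depend on $K$.

It suffices to count the sign changes of one margin on an interval $[t,2t]$ with $t$ in one of these windows. There, $\mu t+h\le C\sigma(t)$. Rescale time to $[1,2]$, and divide $\hat m_z$ and $S_z$ by $\sigma(t)$. The rescaled functions, denoted $\hat m$ and $S$, satisfy
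$$|\hat m-S|+|D(\hat m-S)|\le C\epsilon,\qquad\operatorname{Var}S\ge c,\qquad\|D^2S\|_2\le C.$$

Split $[1,2]$ into $k$ equal cells. The oscillation of $DS$ on a cell has $L^2$ norm at most $C/k$. By Chebyshev's inequality, all these oscillations are below $k^{-1/3}$, except with probability $Ck^{-1/3}$.

If $\hat m$ changes sign more than $2k$ times, it does so twice within one cell. Then $D\hat m$ takes both signs in that cell, so $|D\hat m|\le k^{-1/3}+C\epsilon$ on it. It follows that $|S|\le k^{-4/3}+C\epsilon$ at the first time of the cell. Since $S$ has a bounded density at each time, a union bound gives
$$\mathbb P(\text{more than }2k\text{ sign changes})\le C(k^{-1/3}+k\epsilon)+o(1).$$
Letting $d\to\infty$ and then $k\to\infty$ proves the claim.

### B.4 The stationary window

Let $t=e^s\in[Kt_0,t_1/K]$, and set
$$\rho(s)=(t_0/t)^\gamma+(t/t_1)^\gamma,\qquad\gamma=\min(\beta/4,\,1-\beta/2).$$

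**Coupling.** Choose independent Brownian motions $B_y$ such that $g_j=(B_{y_j}(j+M)-B_{y_j}(j))/\sqrt M$. Define $X_y$ by (3), and set $U_z=X_{y_x}-X_z$.

As functions of $r$, both $\phi(u)$ and $u\phi'(u)$, evaluated at $u=tr^{-\zeta}$, have derivative at most $C/r$. Their $L^2$ norms on $(0,M)$ are at most $C\log(e+t)$. Together with (5) and the Itô isometry, this gives
$$\big\|\sqrt M\,t^{-\beta/2}Y_z-U_z\big\|_2+\big\|\sqrt M\,t^{1-\beta/2}DY_z-U_z'-\tfrac\beta2U_z\big\|_2\le C\,\frac{h+\log(e+t)}{t^{\beta/2}}\le C\rho .$$
By (14), both differences are $C$-Lipschitz in $s$ for the $L^2$ norm. Split a unit interval of $s$ into $k=\lceil1/\rho\rceil$ cells. The suprema of the differences on this interval then have $L^2$ norm at most $C(\sqrt k\,\rho+k^{-1/2})\le C\sqrt\rho$.

After the same normalization, the signal and its derivative are at most $C\mu t^{1-\beta/2}\le C\rho$. The errors in (13) are at most $C\epsilon$.

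**A good event.** Set $\tau(s)=L^{-5}+\rho(s)^{1/4}$, so that $|\tau'|\le\tau$. We require the following throughout the window, for all distinct $z,z'\ne y_x$.

- (i) At times of $\mathbb T$, $\sqrt M\,t^{-\beta/2}\hat m_z$ is within $\tau$ of $U_z$, and $\sqrt M\,t^{1-\beta/2}D\hat m_z$ is within $\tau$ of $U_z'+\frac\beta2U_z$.
- (ii) $|U_z'|$ and $|U_z''|$ are at most $\tau^{-1/4}$.
- (iii) If $|U_z|\le4\tau$, then $|U_z'|>4\tau$ and $|U_{z'}|>4\tau$.

On a unit interval, Markov's inequality shows that (i) and (ii) fail with probability at most $C\tau^{1/4}$, on the event of Theorem 1.

Suppose that (ii) holds and (iii) fails. Then one of the pairs $(U_z,U_z')$ and $(U_z,U_{z'})$ is $O(\tau)$ at a point of a net of mesh $\tau^{5/4}$. These pairs are non-degenerate Gaussian vectors, so this has probability at most $C\tau^{3/4}$.

The window has length at most $CL$. Summing over unit intervals, the total failure probability is at most $C(L^{-1/4}+K^{-\gamma/16})+o(1)=o_K(1)$.

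**Matching the crossings.** Work on the good event. Let $U=\min_zU_z$ and $\mathcal C=\{s:|U(s)|\le\tau(s)\}$. By (i), outside $\mathcal C$ the token is recalled exactly when $U>0$.

By (iii), on each component of $\mathcal C$ the minimum is attained by a single $z$. The other $U_{z'}$ exceed $4\tau$, and $U_z/\tau$ is strictly monotone. So each component that avoids the ends of the window is one passage of $U$ from $\tau$ to $-\tau$, or the reverse. By (i), during such a passage the other margins are positive, and $Dm_z$ has the sign of $U_z'$.

By (ii) and (iii), two components are at distance at least $c\tau^{5/4}$. The spacing of $\log\mathbb T$ is at most $h/t\le\rho\le\tau^4$. For large $K$, every gap between components therefore contains a training time.

Each downward passage thus produces exactly one forgetting event, and an upward passage produces none. Up to a bounded boundary term, the count in the window is the number of times that $X_{y_x}$ loses the lead.

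By stationarity, extending the window to $[t_0,t_1]$ adds $O_P(1)$ losses of the lead. With B.2 and B.3, and since $K$ is arbitrary, we obtain $F(x)=\mathcal N(\zeta\log R)+O_P(1)$.

### B.5 The rate and the fluctuations

Normalize the $X_y$ to unit variance. By Rice's formula, $X_1-X_2$ crosses zero downward at rate $\omega/2\pi$. This process is independent of $X_1+X_2$ and of the other $X_y$. At a crossing, the common value of $X_1$ and $X_2$ therefore has law $N(0,1/2)$.

Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function. The common value exceeds the other $X_y$ with probability $2\sqrt\pi\int\varphi^2\Phi^{M-2}$. Integration by parts gives $\bar g_M=M(M-1)\int\varphi^2\Phi^{M-2}$. Summing over the $M-1$ rivals,
$$\mathbb E\,\mathcal N(s)=\frac{\omega\,\bar g_M}{M\sqrt\pi}\,s .$$
The covariance of $X_y$ tends to zero at infinity, so the vector process is ergodic. The ergodic theorem completes part 2.

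For $M=2$, $\mathcal N$ is within one of half the number of zeros of $X_1-X_2$. We use the following result of Ancona and Letendre (2021, Proposition 1.11 and Theorem 1.21). For a smooth, non-constant, stationary centered Gaussian process with covariance in the Schwartz class, the number of zeros in $[0,s]$, centered and divided by $\sqrt s$, converges to a Gaussian with positive variance. Since $\Psi$ is a Schwartz function, this proves part 3. ∎

## C Infinite Learning Rate – Proof of Theorem 3

Flip the sign of $e_j$ for the tokens of class 2. This does not change the law of the embeddings, and we keep the notation $e_j$, $G$, $E$. In this appendix, $m_j$ is the margin of token $j$, and $n$ counts steps.

### C.1 The limit dynamics

The margins equal $G\lambda$, where each step adds $hp_j\psi(m_j)$ to $\lambda_j$. As in Tyurin (2024), after the first step and division by $2h$, they converge as $h\to\infty$ to those of a batch perceptron:
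$$m(n)=G\big(p/2+q(n)\big),\qquad q_j(n+1)=q_j(n)+p_j\mathbf 1_{m_j(n)<0},\qquad q(0)=0 .$$
This follows by induction on $n$, provided that no $m_j(n)$ vanishes. That holds almost surely, since $q(n)$ ranges over a fixed countable set.

The perceptron stops, by Novikoff's classical argument. Let $w=\sum_j(p_j/2+q_j)e_j$, and choose $w_*$ with $\langle e_j,w_*\rangle=1$ for all $j$. Then $\langle w,w_*\rangle\ge\sum_jq_j$, while $\|w\|^2\le\|w(0)\|^2+N\sum_jq_j$. So $\sum_jq_j$ is bounded.

For large $h$, gradient descent has the same signs as the perceptron until the latter stops. Its loss is then exponentially small in $h$, and (8) applies. Thus $F_\infty(x)$ is the count for the perceptron.

**Scales.** Write $A\lesssim B$ for $A\le L^CB$, and $A\ll B$ for $A\le d^{-c}B$, where constants may now depend on $\varepsilon$. W.h.p., $\|E\|\le C\sqrt{N/d}\ll1$. Set
$$\rho=\varsigma\sqrt N/d,\qquad n_*=\varsigma/(p_N\sqrt d).$$
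The assumption on $d$ gives $p_N\ll\rho\ll d^{-1/2}$ and $1\ll n_*$.

Call $j$ *frequent* if $p_j\ge L^2/\sqrt d$, and *rare* otherwise. Let $\Pi=d^{-1/2}\sum_{j\text{ rare}}p_j$, so that $\sum_{j\text{ rare}}p_j^2\le L^2\Pi$. We have $\Pi\lesssim N^{1-\zeta}/\sqrt d$ if $\zeta\le1$, and $\Pi\lesssim d^{\beta/2-1}$ if $\zeta>1$. In both cases,
$$\Pi\ll\sqrt N\,p_N\ll N/d. \tag{16}$$

### C.2 Bounding the squared increments

We claim that, w.h.p.,
$$Q:=\sum_n\|q(n+1)-q(n)\|^2=\sum_jp_jq_j(\infty)\lesssim\Pi . \tag{17}$$
The perceptron map is discontinuous, so we compare it with the continuous dynamics
$$\bar m=G(p/2+\bar q),\qquad\bar q_j(n+1)=\bar q_j(n)+\min\big(p_j,\bar m_j(n)_-\big),\qquad\bar q(0)=0 .$$
We work up to the horizon $n_{\max}=\lceil p_N^{-2}\rceil$.

**The continuous dynamics.** The vector $\bar w=\sum_j(p_j/2+\bar q_j)e_j$ follows unit gradient steps on a convex function whose gradient is $\|G\|$-Lipschitz. Since $\|G\|\le2$, the update is nonexpansive, and it fixes zero. The same holds for the trajectory $\bar w^{(j)}$ with token $j$ deleted. Consequently,
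$$\|\bar w^{(j)}\|\le C,\qquad\|\bar w-\bar w^{(j)}\|\le p_j/2+\bar q_j .$$
By independence, w.h.p. $|\langle e_j,\bar w^{(j)}(n)\rangle|\le L/\sqrt d$ for all $j$ and $n\le n_{\max}$. Expand $\bar w-\bar w^{(j)}$ on the $e_i$. Since $G\succeq\frac12\mathrm{Id}$, its coefficients have norm at most $\sqrt2(p_j/2+\bar q_j)$. This gives
$$\bar m_j\ge(1-2\|E\|)(p_j/2+\bar q_j)-L/\sqrt d .$$
For frequent $j$, it follows that $\bar m_j\ge(\frac12-o(1))p_j$ and $\bar q_j=0$. For every $j$, $\bar q_j$ increases only when it is below $2L/\sqrt d$, and then by at most $L/\sqrt d$. So $\bar q_j\le3L/\sqrt d$. The same estimate at $n=0$ gives $m_j(0)_-\le L/\sqrt d$, with $m_j(0)>0$ for frequent $j$.

**Comparison.** Let $c_j=\Delta q_j-\Delta\bar q_j$, where $\Delta$ is the one-step increment. In one step, $(q-\bar q)^\top G(q-\bar q)$ increases by at most
$$\sum_j\big[\,2c_j(m_j-\bar m_j)+(1+\|E\|)c_j^2\,\big].$$

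For frequent $j$, either $c_j=0$, or $c_j=p_j$ and $m_j<0$. In the second case, the bracket is at most $-(1-o(1))p_j^2+(1+o(1))p_j^2$. So it is at most $o(1)\,p_j\Delta q_j$ in both cases.

For rare $j$, $c_j>0$ forces $m_j<0$ and $\bar m_j>-p_j$, while $c_j<0$ forces $\bar m_j<0<m_j$. Thus $c_j(m_j-\bar m_j)\le p_j\Delta q_j$, and the bracket is at most $4p_j(\Delta q_j+\Delta\bar q_j)$. Summing over time,
$$\tfrac12\|q-\bar q\|^2\le o(1)\sum_{j\text{ frequent}}p_jq_j+4\sum_{j\text{ rare}}p_j(q_j+\bar q_j).$$

For frequent $j$, $q_j$ is a multiple of $p_j$ and $\bar q_j=0$, so $p_jq_j\le(q_j-\bar q_j)^2$. The sum over rare tokens is at most $6L\Pi+L\sqrt\Pi\,\|q-\bar q\|$. We conclude that
$$\|q-\bar q\|^2\lesssim\Pi,\qquad\sum_jp_jq_j\lesssim\Pi. \tag{18}$$
Each step with a mistake adds at least $p_N^2$ to the last sum, and $\Pi\ll1$. The perceptron has therefore stopped before $n_{\max}$, which proves (17).

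### C.3 Linearizing the interference

Set $I(n)=Eq(n)$, so that $m_j(n)=m_j(0)+q_j(n)+I_j(n)$. Without interference, $q_j$ would be close to
$$q_j^0(n)=\min\big(np_j,\;m_j(0)_-\big).$$

We use the dyadic argument of Rademacher and Menshov. Let $f(n)\in\mathbb R^N$ be coordinatewise nondecreasing on an interval $[n_1,n_2]$ of polynomial length. Each $f(n)-f(n_1)$ is a sum of $O(L)$ dyadic increments. At each dyadic level, the squared norms of the increments sum to at most $\|f(n_2)-f(n_1)\|^2$. By the Cauchy–Schwarz inequality,
$$\sum_j\sup_{n_1\le n\le n_2}\big(E(f(n)-f(n_1))\big)_j^2\lesssim\frac Nd\,\|f(n_2)-f(n_1)\|^2. \tag{19}$$

Let $I_j^*=\sup_n|I_j(n)|$. By (16) and (18), $\|q(\infty)\|^2\lesssim N/d$, so (19) gives $\|I^*\|\lesssim N/d$.

The coordinate $q_j$ increases whenever $q_j<-m_j(0)-I_j^*$, and stays put whenever $q_j\ge-m_j(0)+I_j^*$. Hence $|q_j-q_j^0|\le I_j^*+p_j$. We use this for rare tokens, and (18) for frequent tokens, for which $q_j^0=\bar q_j=0$. For a small $c_0>0$, this gives
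$$\sup_n\|q(n)-q^0(n)\|^2\lesssim(N/d)^2+\Pi\lesssim d^{-2c_0}N/d. \tag{20}$$

The path $q^0$ is constant after $CLn_*$. Place checkpoints with spacing $\lceil d^{-c_0}n_*\rceil$ up to that time, and one more at $n_{\max}$. We take $c_0$ small enough that $d^{-c_0}n_*\ge1$. There are $\lesssim d^{c_0}$ checkpoints. The squared increments of $q^0$ between them sum to
$$\lesssim\frac1d\sum_j\min\big(1,\;d^{-c_0}(N/j)^\zeta\big)\lesssim d^{-c_0\beta/2}\,\frac Nd ,$$
where we used $\min(1,u)\le u^{\beta/2}$.

Apply (20) at the checkpoints, and (19) to both $q$ and $q^0$ between them. We obtain
$$\sum_j\sup_n\big(E(q-q^0)(n)\big)_j^2\ll(N/d)^2=N\rho^2/\varsigma^2 .$$
Since $x$ is uniform, Markov's inequality gives
$$\sup_n\big|I_x(n)-(Eq^0(n))_x\big|=o_P(\rho). \tag{21}$$

### C.4 The Gaussian limit

Set $\Gamma_j=-\sqrt d\,m_j(0)/\varsigma$. Extending $q^0$ to real times,
$$q_j^0(tn_*)=\frac{\varsigma}{\sqrt d}\min\big(t(j/N)^{-\zeta},\,(\Gamma_j)_+\big).$$
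Let $j,j'$ be independent uniform indices. Up to $o_P(d^{-1/2})$, the margins $m_j(0)$ and $m_{j'}(0)$ are the inner products of $e_j$ and $e_{j'}$ with an independent vector of norm $\varsigma+o_P(1)$. So $(j/N,\Gamma_j)$ and $(j'/N,\Gamma_{j'})$ converge to two independent copies of $(\Upsilon,\Gamma)$. The $(\Gamma_j)_+$ have bounded moments of every order. A second-moment computation then gives, in probability, for $t,t'\in[0,\infty]$,
$$\frac{d}{\varsigma^2N}\,\langle q^0(tn_*),q^0(t'n_*)\rangle\longrightarrow\mathbb E[Z(t)Z(t')]. \tag{22}$$

For $j\ne x$, define $\tilde q_j$ like $q_j^0$, after removing the term $G_{jx}p_x/2$ from $m_j(0)$. Then $\tilde q$ is independent of $e_x$ and still satisfies (22). This replacement changes $(Eq^0)_x$ by at most $p_x\sum_{j\ne x}G_{xj}^2=o_P(\rho)$.

Condition on $x$ and on the other embeddings, and write $e_x$ as a normalized Gaussian vector. Up to a common factor tending to one, $\sum_{j\ne x}G_{xj}\tilde q_j(tn_*)/\rho$ and $\Gamma_x+p_x\sqrt d/(2\varsigma)$ are jointly Gaussian and centered. Since $\|E\|\to0$, the covariance of the process converges to that of $Z$. Its covariance with $\Gamma_x$ tends to zero, because $\sum_jp_j\tilde q_j\lesssim\Pi\ll\sqrt{N/d}$.

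For tightness, note that monotonicity gives $\|\tilde q(n')-\tilde q(n)\|^2\le\|\tilde q(n')\|^2-\|\tilde q(n)\|^2$ for $n\le n'$. The increments are thus dominated in variance by those of a Brownian motion run with a monotone clock. By (22), this clock converges uniformly on $[0,\infty]$ to a continuous limit. Dudley's entropy bound gives asymptotic equicontinuity. With (21),
$$\big(x/N,\;\Gamma_x,\;I_x(\lfloor\,\cdot\,n_*\rfloor)/\rho\big)\longrightarrow(\Upsilon,\Gamma,Z) \tag{23}$$
in law, for the uniform norm on $[0,\infty]$.

### C.5 From mistakes to forgetting events

By (23), $I_x^*=O_P(\rho)=o_P(|m_x(0)|)$. If $\Gamma_x<0$, then w.h.p. token $x$ is always recalled. If $\Gamma_x>0$, it is first recalled at a step $n_x$ such that
$$n_x/n_*=\Gamma_x(x/N)^\zeta+o_P(1).$$
Let $K_x=(q_x(\infty)-q_x(n_x))/p_x$ be the number of later steps at which $x$ is wrong.

**Counting mistakes.** The token is wrong at step $n_x-1$ and right at step $n_x$. By the equicontinuity in (23), and since $p_x=o_P(\rho)$,
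$$q_x(n_x)=-m_x(0)-I_x(n_x)+o_P(\rho).$$
Considering its last mistake gives
$$q_x(\infty)\le-m_x(0)-\inf_{n\ge n_x-1}I_x(n)+p_x .$$
In particular, $K_x=O_P(\rho/p_x)=o_P(n_*)$.

Every $n\ge n_x$ is therefore within $o_P(n_*)$ steps of a time $n'$ at which $x$ is recalled. At such a time, $q_x(\infty)\ge-m_x(0)-I_x(n')$. Using equicontinuity again,
$$p_xK_x=\sup_{n\ge n_x}\big(I_x(n_x)-I_x(n)\big)+o_P(\rho). \tag{24}$$

**Most mistakes are isolated.** The count $F_\infty(x)$ is the number of maximal runs of mistakes after $n_x$. Consider a run of length $k\ge2$ that follows a correct step $n$. Then
$$0>m_x(n+k)-m_x(n)=(k-1)p_x+I_x(n+k)-I_x(n).$$
By the Cauchy–Schwarz inequality, the $k$ squared increments of $I_x$ over this run sum to at least $kp_x^2/4$. Therefore
$$0\le K_x-F_\infty(x)\le\frac4{p_N^2}\sum_n(\Delta I_x(n))^2 .$$
By (17) and (16), the average of the right-hand side over $x$ is at most
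$$\frac{4\|E\|^2Q}{Np_N^2}\lesssim\frac{\Pi}{d\,p_N^2}\ll\frac{\rho}{p_N}.$$
So $F_\infty(x)=K_x+o_P(\rho/p_N)$. Since $\rho/p_N=\varsigma N^{\zeta+1/2}/d$, the limit law follows from (23) and (24).

Finally, the limit vanishes when $\Gamma<0$. Given $\Gamma>0$ and $\Upsilon$, the variable $Z(\Gamma\Upsilon^\zeta)-Z(\infty)$ is a non-degenerate centered Gaussian, so it is positive with probability $1/2$. The limit is thus positive with probability between $1/4$ and $1/2$. ∎
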